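\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, times}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}

\def\P{\mathbb P}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\cW{\mathcal W}
\def\cM{\mathcal M}
\def\1{\mathbf 1}

\title{A direct proof of the Large Deviation Principle\\ for $W$-random spectral measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghandehari and Medvedev deduced a Large Deviation Principle (LDP) for the spectral measures of
$W$-random graphs from Szegedy's results on convergence of eigenvalues and eigenvectors and from the
graphon LDP of Dupuis and Medvedev. We give a short proof that assumes neither. Polynomial
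approximation shows that graphons and spectral measures form homeomorphic spaces. Truncating the
eigenfunction expansion and using convexity of relative entropy then gives the LDP for every graphon
$W$. Our rate function is explicit, and it is the lower semicontinuous envelope of the one stated by
Ghandehari and Medvedev, once a factor $1/2$ in the latter is corrected. Thus we recover their theorem
whenever their function is lower semicontinuous. An example shows that this is not always the case,
and that the LDP upper bound can fail without the envelope.
\end{abstract}

\section{Introduction}

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. It generates a sequence of dense
random graphs, a variant of the $W$-random graphs of \cite{LS06}, in the following way. Let
$$
Q^n_{ij}\doteq\Big[\frac{i-1}{n},\frac in\Big)\times\Big[\frac{j-1}{n},\frac jn\Big),
\qquad w^n_{ij}\doteq n^2\int_{Q^n_{ij}}W(x,y)\,dxdy .
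$$
For $1\le i<j\le n$ take independent Bernoulli variables $W^n_{ij}=W^n_{ji}$ with means $w^n_{ij}$,
and set $W^n_{ii}=0$. We write $\mathbb G(n,W)$ for the law of the graph with this adjacency matrix,
and we identify the graph with the graphon
$$
W^n\doteq\sum_{i,j=1}^n W^n_{ij}\1_{Q^n_{ij}} .
$$
The eigenvalues and eigenspaces of the integral operator with kernel $W^n$ are recorded in its
projection-valued spectral measure. The main theorem of Ghandehari and Medvedev
\cite[Theorem~4.2]{GM} is a Large Deviation Principle (LDP) for these measures, taken up to relabeling
and equipped with the vague topology. The purpose of this paper is to prove it in a simpler way.

The proof in \cite{GM} has two parts. The first is the continuous dependence of the spectral measure
on the graphon, which is derived from Szegedy's results on convergence of eigenvalues and eigenvectors
\cite{Sze}. The second is the LDP for the graphs, which is quoted from Dupuis and Medvedev \cite{DM}.
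That LDP is obtained from a variational representation of Laplace integrals, a martingale Bernstein
inequality for controlled random graphs, compactness of the space of graphons, and a chattering
construction for lower semicontinuity. Another route extends the work of Chatterjee and Varadhan
\cite{CV} by means of regularity partitions and block models \cite{DS,BCGPS,GP,Mar}. It applies when
$W$ is a step function or when $\log W$ and $\log(1-W)$ are integrable.

We prove both parts from textbook analysis. For the first, we approximate the indicator of an interval
by a polynomial, and never need to follow individual eigenvalues or eigenvectors. The correspondence
between graphons and spectral measures turns out to be a homeomorphism, so the two LDPs are
equivalent. This step by itself replaces the argument given in \cite{GM}. For the second part, we
condition the random graph on a piece of the rare event with small diameter, take its mean, and pass
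to the limit jointly with the unconditioned mean. The same passage to the limit shows that the rate
function has compact level sets. Neither random controls nor block approximations of $W$ with control
of $\log W$ are needed.

The statement in \cite{GM} requires two amendments. One is a matter of normalization: a factor $1/2$
appears there in both the scaling sequence and the rate function, and it should appear only once. The
other is substantive. The rate function in \cite{GM} is the infimum of the entropy of $V$ relative to
$W$ over all versions of a graphon $V$. For some $W$ this function is not lower semicontinuous, and
the asserted upper bound is false (Proposition~\ref{prop.counter}). The remedy is to take the infimum
over versions of $W$ as well. With this change the LDP holds for every $W$
(Theorem~\ref{thm.main}). The two functions coincide whenever the original one is lower
semicontinuous, as a rate function is required to be. So we obtain the correctly normalized theorem of
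\cite{GM} for every $W$ for which it is true.

Several ingredients come from earlier work. The comparison of the cut norm with the operator norm is
well known \cite[Lemma~E.6]{Jan13}. It was combined with perturbation bounds for eigenprojections in
\cite{RCR}, and norm continuity of the functional calculus is classical \cite[\S VIII.7]{RS}. Our lower
bound is the change of measure used in \cite{CV,DM}. Our upper bound is closest to the method of Cook
and Dembo \cite{CD}, who cover Erd\H os--R\'enyi graphs by balls in the operator norm; the entropy
inequality in it goes back to Csisz\'ar \cite{Csi}. The compactness lemma is a version for pairs of a
theorem of Lov\'asz and Szegedy \cite{LS07,LS10}, and we prove it by spectral truncation in the manner
of \cite{Sze}. Greb\'ik and Pikhurko \cite{GP} derived lower semicontinuity from a similar joint
compactness when $W$ is a step function.

Section~\ref{sec.graphons} sets up the spaces and proves two facts about rearrangements. The
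homeomorphism is established in Section~\ref{sec.cont} and the LDP in Section~\ref{sec.ldp}, which
completes the proof. The examples in Section~\ref{sec.examples} compare the two formulas for the rate
function, and Section~\ref{sec.discuss} contains closing remarks.

\section{Graphons, kernels, and spectral measures}\label{sec.graphons}

\subsection{Basic spaces}

Null sets are ignored throughout. A \emph{kernel} is a bounded symmetric measurable function
$U:[0,1]^2\to\R$. It defines a self-adjoint Hilbert--Schmidt operator
$K_Uf\doteq\int U(\cdot,y)f(y)\,dy$ on $L^2[0,1]$, with operator norm $\|K_U\|$. Its cut norm is
$$
\|U\|_\Box\doteq\sup_{|f|,|g|\le1}\Big|\int_{[0,1]^2} f(x)U(x,y)g(y)\,dxdy\Big| .
$$
By the Cauchy--Schwarz inequality, $\|U\|_\Box\le\|K_U\|\le\|U\|_2$. The set $\cW_0$ of graphons is
closed, bounded and convex in $L^2$, hence weakly compact. On $\cW_0$, convergence in the cut norm
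implies weak convergence in $L^2$, because indicators of rectangles span a dense subspace.

For each $V\in\cW_0$ fix an expansion in real orthonormal eigenfunctions,
$$
V=\sum_{j\ge1}\lambda_j\,f_j\otimes f_j,\qquad |\lambda_1|\ge|\lambda_2|\ge\cdots,
$$
where $(f\otimes f)(x,y)=f(x)f(y)$, and where we set $\lambda_j=0$ and $f_j=0$ if $j$ exceeds the rank
of $K_V$. Since $\lambda_jf_j=K_Vf_j$ and $\sum_j\lambda_j^2=\|V\|_2^2\le1$, we have
\begin{equation}\label{tail}
|\lambda_jf_j|\le1,\qquad
\Big\|V-\sum_{j\le k}\lambda_j\,f_j\otimes f_j\Big\|_\Box\le|\lambda_{k+1}|\le\frac1{\sqrt{k+1}} .
\end{equation}

\subsection{Vague convergence}

The spectral measure of $V\in\cW_0$ assigns to a Borel set $A\subset\R$ the orthogonal projection
$P_V(A)\doteq\1_A(K_V)$. It is carried by the countable set $\sigma(K_V)\subset[-1,1]$, and it
determines $V$ because $K_V=\int t\,dP_V(t)$. Let $\cM\doteq\{P_V:V\in\cW_0\}$.

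\begin{df}[{\cite[Definition~2.1]{GM}}]
A net $P_\gamma$ in $\cM$ tends to $P\in\cM$ \emph{vaguely} if
$\|P_\gamma((a,b])-P((a,b])\|\to0$ for all $a<b$ in some dense set $D\subset\R$.
\end{df}

\subsection{The cut distance and equivalence relations}

Let $S$ be the group of invertible measure-preserving maps of $[0,1]$. We use the standard fact that
any finite measurable partition of $[0,1]$ can be carried by an element of $S$ to a partition into
consecutive intervals. Put
$$
V^\phi(x,y)\doteq V(\phi(x),\phi(y)),\qquad
\delta_\Box(U,V)\doteq\inf_{\phi\in S}\|U-V^\phi\|_\Box .
$$
When $\delta_\Box(U,V)=0$ we write $U\cong V$ and $P_U\cong P_V$. Equivalence classes are marked by
hats, and the quotients are $\widehat\cW_0$ and $\widehat\cM$. The first is a metric space under
$\delta_\Box$, and $\widehat F(\widehat V)\doteq\widehat P_V$ is a bijection from it onto the second.

The next two lemmas are known; see \cite[Corollary~8.14]{Lov} and \cite[Lemma~1.8]{Sze} for the first,
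and compare \cite{LS07,LS10} for the second.

\begin{lem}\label{lem.ae}
If $U,V\in\cW_0$ and $U\cong V$, then $V^{\phi_k}\to U$ a.e.\ for some $\phi_k\in S$.
\end{lem}
\begin{proof}
Choose $\phi_k$ with $V^{\phi_k}\to U$ in the cut norm, hence weakly in $L^2$. Then
$\|U\|_2\le\|V\|_2$, and by symmetry $\|U\|_2=\|V\|_2=\|V^{\phi_k}\|_2$. So the convergence is strong,
and a subsequence converges a.e.
\end{proof}

\begin{lem}\label{lem.compact}
For any sequences $U_n,V_n\in\cW_0$ there are $\phi_n\in S$ such that, along a subsequence, both
$U_n^{\phi_n}$ and $V_n^{\phi_n}$ converge to graphons in the cut norm.
\end{lem}
\begin{proof}
Let $\lambda_{n,j},f_{n,j}$ come from the expansion of $U_n$, and put
$g_{n,j}\doteq\lambda_{n,j}f_{n,j}$. By \eqref{tail}, the functions $(1+g_{n,j})/2$ take values in
$[0,1]$. List all their binary digits, and those of the analogous functions for $V_n$, as one sequence
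$b_{n,1},b_{n,2},\dots$ of $0/1$-valued functions, in an order independent of $n$. Choose
$\phi_n\in S$ so that $(b_{n,1},\dots,b_{n,n})\circ\phi_n$ is lexicographically nondecreasing. For
$n\ge m$ the function $b_{n,m}\circ\phi_n$ then has fewer than $2^m$ jumps. Hence there is a diagonal
subsequence along which every $b_{n,m}\circ\phi_n$ converges a.e.\ and every eigenvalue converges.
Along it, every $g_{n,j}\circ\phi_n$ converges in $L^2$.

It follows that each term $\lambda_{n,j}(f_{n,j}\otimes f_{n,j})^{\phi_n}$ converges in $L^2$. Indeed,
it tends to zero if $\lambda_{n,j}\to0$, and otherwise it eventually equals
$\lambda_{n,j}^{-1}(g_{n,j}\otimes g_{n,j})^{\phi_n}$. By \eqref{tail}, $U_n^{\phi_n}$ is Cauchy in the
cut norm. If $U\in\cW_0$ is a weak limit point, then
$\|U_n^{\phi_n}-U\|_\Box\le\limsup_m\|U_n^{\phi_n}-U_m^{\phi_m}\|_\Box\to0$. The same argument applies
to $V_n^{\phi_n}$.
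\end{proof}

\section{Continuous dependence}\label{sec.cont}

Vague convergence passes to the quotient through representatives.

\begin{df}[{cf.~\cite[Definition~3.1]{GM}}]
A net $\widehat P_\gamma$ in $\widehat\cM$ tends to $\widehat P$ \emph{vaguely} if these classes have
representatives such that $P_\gamma\to P$ vaguely.
\end{df}

\begin{thm}\label{thm.homeo}
A net $\widehat V_\gamma$ converges to $\widehat V$ in $\widehat\cW_0$ if and only if
$\widehat F(\widehat V_\gamma)\to\widehat F(\widehat V)$ vaguely. Thus vague convergence on
$\widehat\cM$ comes from a metric, and $\widehat F$ is a homeomorphism.
\end{thm}

We deduce the theorem from its labeled counterpart, which is proved afterwards.

\begin{lem}\label{lem.three}
For a net $V_\gamma$ in $\cW_0$ and $V\in\cW_0$, the following are equivalent:
$$
\text{\rm(i) } \|V_\gamma-V\|_\Box\to0;\qquad
\text{\rm(ii) } \|K_{V_\gamma}-K_V\|\to0;\qquad
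\text{\rm(iii) } P_{V_\gamma}\to P_V \text{ vaguely}.
$$
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm.homeo}]
The class $\widehat V_\gamma$ has a representative within $2\delta_\Box(V_\gamma,V)$ of $V$ in the cut
norm; if the distance is zero, take $V$ itself. So $\widehat V_\gamma\to\widehat V$ exactly when some
representatives satisfy (i), and Lemma~\ref{lem.three} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.three}]
(i)$\Leftrightarrow$(ii). Let $U=V_\gamma-V$, so that $|U|\le1$. Bounding the norm of $K_U^2$ by its
Hilbert--Schmidt norm, we get
\begin{equation}\label{cycle}
\|U\|_\Box^4\le\|K_U\|^4=\|K_U^2\|^2
\le\int_{[0,1]^4}U(t,x)U(x,y)U(y,z)U(z,t)\,dxdydzdt\le\|U\|_\Box .
\end{equation}
For the last inequality, integrate first in $x,y$ with $z,t$ fixed.

(ii)$\Rightarrow$(iii). Let $a<b$ belong to the dense set $D=\R\setminus\sigma(K_V)$, and let
$2\rho>0$ be the distance from $\{a,b\}$ to $\sigma(K_V)$. Once $\|K_{V_\gamma}-K_V\|\le\rho$, we have
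$\|(K_{V_\gamma}-c)f\|_2\ge\rho\|f\|_2$ for $c\in\{a,b\}$ and all $f$. Both spectra then lie in the
compact set
$$
\Sigma=\{t\in[-1,1]:\ |t-a|\ge\rho,\ |t-b|\ge\rho\}.
$$
On $\Sigma$ the function $\1_{(a,b]}$ is continuous, so it is uniformly within any given $\epsilon>0$
of a polynomial $p$. Therefore
$$
\|P_{V_\gamma}((a,b])-P_V((a,b])\|\le2\epsilon+\|p(K_{V_\gamma})-p(K_V)\|,
$$
and the last term tends to zero.

(iii)$\Rightarrow$(ii). Choose $t_0<\dots<t_m$ in $D$ with $t_0<-1$, $t_m>1$ and gaps at most
$\epsilon$. For every graphon $U$, the sum $\sum_{i=1}^m t_iP_U((t_{i-1},t_i])$ is within $\epsilon$
of $K_U$. Hence $\limsup_\gamma\|K_{V_\gamma}-K_V\|\le2\epsilon$.
\end{proof}

\section{Large deviations}\label{sec.ldp}

\subsection{The LDPs for random graphs and spectral measures}

Random elements $X_n$ of a metric space satisfy the LDP with scaling sequence $n^2/2$ and rate function
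$L$ if the level sets $\{L\le c\}$ are compact and
$$
\liminf_{n\to\infty}\frac2{n^2}\log\P\{X_n\in O\}\ge-\inf_OL,\qquad
\limsup_{n\to\infty}\frac2{n^2}\log\P\{X_n\in C\}\le-\inf_CL
$$
for all open $O$ and closed $C$. Write $R(\theta\Vert\mu)$ for relative entropy, and let
$$
h(u,v)\doteq u\log\frac uv+(1-u)\log\frac{1-u}{1-v},\qquad
\Upsilon(U,V)\doteq\int_{[0,1]^2}h\big(U(x,y),V(x,y)\big)\,dxdy .
$$
Here $h:[0,1]^2\to[0,\infty]$ is the relative entropy of two Bernoulli laws. It is jointly convex and
lower semicontinuous, it vanishes when $u=v$, and it is infinite when $u\ne v\in\{0,1\}$.

Fix $W\in\cW_0$ and define
\begin{equation}\label{rates}
I(\widehat V)\doteq\inf_{V'\cong V}\Upsilon(V',W),\qquad
I_*(\widehat V)\doteq\inf_{V'\cong V,\ W'\cong W}\Upsilon(V',W').
\end{equation}
The rate functions stated in \cite{GM} are $I$ and $J\doteq I\circ\widehat F^{-1}$.\footnote{We have
dropped the factor $1/2$ in \cite[(4.4)]{GM}, which goes with the scaling sequence $n^2$. For constant
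$W$, Cram\'er's theorem for the number of edges shows that it cannot be kept with the scaling sequence
$n^2/2$.}

\begin{thm}\label{thm.graphs}
For every $W\in\cW_0$, the sequence $\{\widehat W^n\}$ satisfies the LDP on $\widehat\cW_0$ with
scaling sequence $n^2/2$ and rate function $I_*$. Moreover, $I_*$ is the largest lower semicontinuous
function not exceeding $I$.
\end{thm}

A homeomorphism preserves open, closed and compact sets. Theorems~\ref{thm.homeo} and \ref{thm.graphs}
therefore give the main result.

\begin{thm}\label{thm.main}
For every $W\in\cW_0$, the spectral measures $\{\widehat P_{W^n}\}$ satisfy the LDP on $\widehat\cM$,
in the vague topology, with scaling sequence $n^2/2$ and rate function
$J_*\doteq I_*\circ\widehat F^{-1}$. This is the largest lower semicontinuous function not exceeding
$J$. In particular, if $J$ is lower semicontinuous, then the LDP holds with rate function $J$.
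\end{thm}

\subsection{Proof of the LDP for random graphs}

We need three deterministic lemmas, whose proofs follow that of the theorem.

\begin{lem}\label{lem.partition}
The graphs on $n$ labeled nodes can be divided into $e^{o(n^2)}$ classes, each of diameter at most
$5n^{-1/4}$ in the cut norm.
\end{lem}

\begin{lem}\label{lem.liminf}
If $U_n,V_n\in\cW_0$ and $\widehat V_n\to\widehat W$, then a subsequence of $\widehat U_n$ converges
to some $\widehat U$ with $I_*(\widehat U)\le\liminf_n\Upsilon(U_n,V_n)$.
\end{lem}

\begin{lem}\label{lem.approx}
If $V,W'\in\cW_0$, $W'\cong W$ and $\Upsilon(V,W')<\infty$, then there are $V_k\in\cW_0$ with
$\widehat V_k\to\widehat V$ and $\Upsilon(V_k,W)\le\Upsilon(V,W')$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm.graphs}]
Write $\mu_n=\mathbb G(n,W)$. The mean $\E W^n$ is obtained by averaging $W$ over the cells
$Q^n_{ij}$ and setting it to zero on the diagonal cells. Hence $\E W^n\to W$ in $L^2$.

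\smallskip\noindent\emph{The rate function.}
If $I_*(\widehat U_n)\le c$, choose representatives $U_n$ and $V_n\cong W$ with
$\Upsilon(U_n,V_n)\le c+1/n$. Lemma~\ref{lem.liminf} shows that $\{I_*\le c\}$ is compact. Clearly
$I_*\le I$. By Lemma~\ref{lem.approx}, every lower semicontinuous $L\le I$ satisfies
$L(\widehat V)\le\Upsilon(V,W')$ for all $V\in\cW_0$ and $W'\cong W$. Thus $L\le I_*$.

\smallskip\noindent\emph{The upper bound.}
Let $C$ be closed and $p_n=\P\{\widehat W^n\in C\}$. Pass to a subsequence that attains
$\limsup 2n^{-2}\log p_n$; we may assume that $p_n>0$ along it. By Lemma~\ref{lem.partition}, the
event $\{\widehat W^n\in C\}$ contains a set $E_n$ of graphs with diameter at most $5n^{-1/4}$ and
$\mu_n(E_n)\ge e^{-o(n^2)}p_n$. Let
$$
\theta_n\doteq\mu_n(\,\cdot\mid E_n),\qquad U_n\doteq\E[\,W^n\mid E_n\,],
$$
and let $\pi_n$ be the product of the single-edge marginals of $\theta_n$. The function
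$\log(d\pi_n/d\mu_n)$ is a sum of single-edge terms, so it has the same mean under $\theta_n$ and
$\pi_n$. Therefore
$$
-\log\mu_n(E_n)=R(\theta_n\Vert\mu_n)=R(\theta_n\Vert\pi_n)+R(\pi_n\Vert\mu_n)
\ge R(\pi_n\Vert\mu_n)=\frac{n^2}2\,\Upsilon(U_n,\E W^n).
$$
Lemma~\ref{lem.liminf} now gives a limit point $\widehat U$ of $\widehat U_n$ with
$\lim 2n^{-2}\log p_n\le-I_*(\widehat U)$. Being an average of the graphs in $E_n$, the graphon $U_n$
is within $5n^{-1/4}$ of each of them. Hence $\widehat U\in C$, and the upper bound follows.

\smallskip\noindent\emph{The lower bound.}
Let $O$ be open and $A_n=\{\widehat W^n\in O\}$. By Lemma~\ref{lem.approx}, it suffices to show that
$\liminf 2n^{-2}\log\mu_n(A_n)\ge-\Upsilon(V,W)$ whenever $\widehat V\in O$ and
$\Upsilon(V,W)<\infty$. Let $\nu_n=\mathbb G(n,V)$, and let $(X_{ij})$ be the adjacency matrix minus
its $\nu_n$-mean. Its entries are bounded by $1$ and its diagonal is zero. By independence,
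$\E_{\nu_n}[X_{ij}X_{jk}X_{kl}X_{li}]=0$ unless $i=k$ or $j=l$. So \eqref{cycle} gives
$$
\E_{\nu_n}\|W^n-\E_{\nu_n}W^n\|_\Box^4
\le n^{-4}\sum_{i,j,k,l}\E_{\nu_n}[X_{ij}X_{jk}X_{kl}X_{li}]\le\frac2n .
$$
Since $\E_{\nu_n}W^n\to V$ in $L^2$, it follows that $\nu_n(A_n)\to1$. Jensen's inequality on each
cell, followed by the log-sum inequality, yields
$$
\frac{n^2}2\,\Upsilon(V,W)\ge R(\nu_n\Vert\mu_n)\ge h\big(\nu_n(A_n),\mu_n(A_n)\big)
\ge-\nu_n(A_n)\log\mu_n(A_n)-\log2 .
$$
Divide by $n^2/2$ and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.partition}]
For a graph on $n$ nodes, each $f_j$ is constant on the intervals $[(i-1)/n,i/n)$, so
$|f_j|\le\sqrt n$. Let $k=\lfloor\sqrt n\rfloor$. Place two graphs in one class if their numbers
$\lfloor n\lambda_j\rfloor$ and their functions $\lfloor nf_j\rfloor$ agree for all $j\le k$. A class
is specified by $k(n+1)$ integers of size $O(n^{3/2})$, so there are $e^{O(n^{3/2}\log n)}$ classes.
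Within a class, the terms $\lambda_jf_j\otimes f_j$ with a given $j\le k$ differ by at most $3/n$ in
$L^2$. By \eqref{tail}, the diameter is at most $3k/n+2/\sqrt{k+1}\le5n^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.liminf}]
Pass to a subsequence that attains the lower limit. By Lemma~\ref{lem.compact} we may also assume that
$U_n^{\phi_n}\to U$ and $V_n^{\phi_n}\to W'$ in the cut norm, hence weakly in $L^2$. Then $W'\cong W$.
The functional $\Upsilon$ is jointly convex, and by Fatou's lemma it is lower semicontinuous in $L^2$.
It is therefore weakly lower semicontinuous, and
$$
I_*(\widehat U)\le\Upsilon(U,W')\le\liminf_n\Upsilon(U_n^{\phi_n},V_n^{\phi_n})
=\liminf_n\Upsilon(U_n,V_n),
$$
as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.approx}]
By Lemma~\ref{lem.ae}, $W_k\doteq W^{\phi_k}\to W'$ a.e.\ for some $\phi_k\in S$. Define pointwise
$$
t_k\doteq\min\Big\{\frac{W_k}{W'},\frac{1-W_k}{1-W'}\Big\}\quad\text{where }0<W'<1,
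\qquad t_k\doteq0\quad\text{elsewhere}.
$$
Then $0\le t_k\le1$ and $0\le W_k-t_kW'\le1-t_k$, so $W_k=t_kW'+(1-t_k)B_k$ for some graphon $B_k$.
Put
$$
U_k\doteq t_kV+(1-t_k)B_k=W_k+t_k(V-W').
$$
Convexity gives $h(U_k,W_k)\le t_kh(V,W')$, so $\Upsilon(U_k,W_k)\le\Upsilon(V,W')$. Where $0<W'<1$ we
have $t_k\to1$, and elsewhere $V=W'$ because $\Upsilon(V,W')<\infty$. Hence $U_k\to V$ a.e., and we
may take $V_k=U_k^{\phi_k^{-1}}$.
\end{proof}

\section{Examples}\label{sec.examples}

This section compares the two functions in \eqref{rates}. Nothing in it is used in the proof of
Theorem~\ref{thm.main}.

\subsection{Bipartite and small-world graphs}

The bipartite graphons in \cite[\S5]{GM} are step functions, and the small-world graphons there are
bounded away from $0$ and $1$. For both, the LDP holds with $J$ itself, by the following proposition.
Its two cases are due to Markering \cite[Theorem~2.3]{Mar} and to Greb\'ik and Pikhurko
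\cite[Theorem~1.6]{GP}, in the equivalent form that $I$ is lower semicontinuous. Formula \eqref{rates}
gives quick proofs.

\begin{proposition}\label{prop.equal}
If $\log W$ and $\log(1-W)$ are integrable, or if $W$ is a step function, then $I=I_*$ and $J=J_*$.
\end{proposition}
\begin{proof}
Given $V\in\cW_0$ and $W'\cong W$, we must show that $I(\widehat V)\le\Upsilon(V,W')$. Take
$W_k=W^{\phi_k}\to W'$ a.e., and note that $I(\widehat V)\le\Upsilon(V,W^\phi)$ for every $\phi\in S$.

In the first case, $0<W'<1$ a.e., since $W'$ has the same distribution as $W$. The functions
$h(V,W_k)$ are bounded by $-\log(W_k(1-W_k))$, which is integrable and has a distribution independent
of $k$. So they are uniformly integrable, and $\Upsilon(V,W_k)\to\Upsilon(V,W')$.

In the second case, merge the steps of $W$ that have equal rows. Two rows of $W_k$ are then either
equal or at $L^1$ distance at least some fixed $c>0$. For $x$ outside a null set, $W_k(x,\cdot)$
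converges in $L^1$. Hence, for two such points $x,x'$, whether $\phi_k(x)$ and $\phi_k(x')$ lie in the
same step is eventually independent of $k$. This divides the points into finitely many classes. Along
a subsequence, the step containing $\phi_k(x)$ is therefore eventually constant for a.e.\ $x$. Thus
$W'$ is a step function with the same values and step measures as $W$, that is, $W'=W^\phi$ for some
$\phi\in S$.
\end{proof}

\subsection{Random subgraphs of the half graph}

Let $T(x,y)\doteq\1_{\{x+y>1\}}$.

\begin{proposition}\label{prop.counter}
For $W=T/2$, the functions $I$ and $J$ are not lower semicontinuous, and the LDP upper bound fails for
them and for all their positive multiples.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm.homeo} it is enough to treat $I$. For a graphon $U$, consider the following random
variables on $[0,1]$:
$$
s_U(x)\doteq\int_0^1\1_{\{U(x,y)>0\}}\,dy,\qquad d_U(x)\doteq\int_0^1U(x,y)\,dy .
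$$
We use two observations.
\begin{itemize}
\item[(a)] If $\Upsilon(U,W)<\infty$, then $U$ vanishes where $T$ does, so $s_U(x)\le x$ a.e.
\item[(b)] If $U\cong G$ and $G$ takes finitely many values, then $(s_U,d_U)$ and $(s_G,d_G)$ have the
same law. Indeed, Lemma~\ref{lem.ae} gives $\psi_k\in S$ such that at almost every point
$G^{\psi_k}=U$ for all large $k$. Hence $(s_G,d_G)\circ\psi_k\to(s_U,d_U)$ a.e.
\end{itemize}

Write $\{t\}$ for the fractional part of $t$. Let $r(t)=1$ if $\{t\}<1/2$ and $r(t)=1/2$ otherwise,
and define
$$
V(x,y)\doteq r(x)r(y)\,T(\{2x\},\{2y\}),\qquad U_k(x,y)\doteq r(kx)r(ky)\,T(x,y).
$$
(A similar two-to-one construction serves a different purpose in \cite{Jan19}.) Cut $[0,1)$ into $2k$
equal intervals. Let $\phi_k$ translate the odd-numbered ones, in order, onto $[0,1/2)$, and the
even-numbered ones, in order, onto $[1/2,1)$. Then $r(\phi_k(x))=r(kx)$ and
$|\{2\phi_k(x)\}-x|\le1/k$. So $V^{\phi_k}=U_k$ outside the strip $|x+y-1|\le2/k$, and
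$\widehat U_k\to\widehat V$. Since $\Upsilon(U_k,W)\le\frac12\log2$, we get
$I_*(\widehat V)\le\frac12\log2$.

On the other hand, $s_V(x)=\{2x\}$ is uniformly distributed, and $d_V/s_V=\frac34r$ is nonconstant and
independent of $s_V$. Suppose that $U\cong V$ and $\Upsilon(U,W)<\infty$. By (b), $s_U$ has mean
$1/2$, so (a) forces $s_U(x)=x$ a.e. Then every random variable on $[0,1]$ that is independent of
$s_U$ is constant, which contradicts (b). Thus $I(\widehat V)=\infty$, and $I$ is not lower
semicontinuous.

Finally, since $I_*(\widehat V)<\infty$, the lower bound in Theorem~\ref{thm.graphs} provides graphs
$G_n$ on $n\ge2$ nodes with $\P\{W^n=G_n\}>0$ and $\widehat G_n\to\widehat V$. All $w^n_{in}$ are
positive, so both properties persist if we join node $n$ of $G_n$ to every other node. Now
$s_{G_n}\ge1/n$, and (a) and (b) give $I(\widehat G_n)=\infty$. Hence $I$ is identically infinite on
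the closed set $C=\{\widehat V,\widehat G_2,\widehat G_3,\dots\}$. But every $w^n_{ij}$ belongs to
$\{0,\frac14,\frac12\}$, so $\P\{\widehat W^n\in C\}\ge\P\{W^n=G_n\}\ge4^{-n^2/2}$.
\end{proof}

\section{Discussion}\label{sec.discuss}

By Theorem~\ref{thm.homeo}, no information is lost in passing from an unlabeled graphon to its spectral
measure. For any sequence of random graphons and any scaling sequence, an LDP in the cut distance is
therefore equivalent to an LDP for the spectral measures in the vague topology.

The upper bound in Theorem~\ref{thm.graphs} used only the independence of the edges and the convergence
of $\E W^n$ to $W$ in the cut distance. That the edge probabilities are exact cell averages mattered
only for Jensen's inequality in the lower bound. We have not characterized the graphons $W$ for which
$I=I_*$. Propositions~\ref{prop.equal} and \ref{prop.counter} show that $W$ may vanish on a set of
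positive measure in either case.

\end{document}
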